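# Completing the Atlas: A Classification of the Tractable Pointwise Operations on Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference with probabilistic circuits is often organized as a pipeline of pointwise operations. Vergari et al. (2021) studied six such operations, giving structural conditions that make each tractable and conditional hardness results without them. We classify all continuous operations, in any number of arguments, under structured-decomposability, compatibility and determinism. Decomposability alone permits only affine maps. A common structure permits exactly the polynomials. Determinism permits exactly the finite combinations of terms $t^\alpha(\log t)^r$. Every other operation lacks polynomial-size decomposable circuits, even with negative weights and with no complexity assumption. For logarithms, exponentials and irrational powers we obtain the optimal bound $\Omega(2^n)$ on $n$ Boolean variables. We also raise the hardness of entropy and mutual information from coNP to #P.

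## 1 Introduction

Entropies, divergences and expected losses are integrals of expressions $F(p_1(\mathbf x),\dots,p_m(\mathbf x))$. When the $p_i$ are probabilistic circuits, the usual way to evaluate such an integral exactly is to build a decomposable circuit for the integrand. *For which functions $F$ does a small circuit of this kind exist?*

The main theorem of Vergari et al. (2021) treats sums, products, powers, quotients, logarithms and exponentials. It gives sufficient conditions on the inputs, and shows that constructing the output is #P-hard when certain conditions are dropped. These operations were selected because they distribute over sum or product units. That criterion describes one way of building the output and does not exclude others. The same paper lists unconditional lower bounds as an open problem.

Our contributions are the following. (1) We determine exactly which continuous operations are tractable under these structural conditions (Tab. 1). (2) The negative results are unconditional size lower bounds, and three of them are optimal (Thm. 3.2). (3) We strengthen the hardness of three information-theoretic queries (Tab. 2).

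The classification uses one recent external result, an arithmetic circuit lower bound of Zhu and Ren (2026), stated as Thm. A.1. The main new step is a rigidity theorem for power series (Thm. B.2), which handles deterministic inputs over Boolean variables.

## 2 Circuits and Their Properties

**Definition 2.1 (Circuit).** A circuit is an acyclic graph of input units, weighted sum units and binary product units. An input unit computes an arbitrary real function of one variable, which may be discrete or continuous. Weights are real. The size $|p|$ is the number of edges. A *probabilistic circuit* (PC) has positive weights and nonnegative input functions, and need not be normalized.

Some limit on the arity of input units is necessary, since otherwise every function is a single unit.

### 2.1 Structural Profiles

The *scope* of a unit is the set of variables below it. A circuit is *smooth* if the inputs of each sum have equal scopes, and *decomposable* if the inputs of each product have disjoint scopes. It is *deterministic* if the inputs of each sum have disjoint supports.

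A *vtree* is a binary tree whose leaves are the variables. A circuit respects it if each product splits its scope as some node of the vtree does. A smooth circuit that respects a vtree is *structured-decomposable*, and such circuits are *compatible* if they respect the same vtree.

**Definition 2.2 (Profile).** A profile partitions $m$ arguments into groups and marks some arguments as deterministic. Each group is either *structured* or *free*, and a free group has one member. An *instance* is a tuple of smooth, decomposable PCs over the same variables, computing strictly positive functions. The members of each structured group must share a vtree, and the marked members must be deterministic.

**Definition 2.3 (Tractable operation).** A function $F:(0,\infty)^m\to\mathbb R$ is *tractable* for a profile, with exponent $c$, if for every instance $F(p_1,\dots,p_m)$ has a smooth, decomposable circuit over the same variables of size $O((1+\sum_i|p_i|)^c)$.

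We ask only that the output exist, and we allow it negative weights and any structure. This makes the lower bounds stronger. Smoothness of the output is no restriction, because it can be enforced at polynomial cost.

## 3 From Arbitrary Circuit Transformations…

A *power-log sum* is a real-valued finite linear combination, with complex coefficients, of terms
$$\prod_i t_i^{\alpha_i}(\log t_i)^{r_i},\qquad \alpha_i\in\mathbb C,\quad r_i\in\{0,1,2,\dots\}.$$

**Table 1: All tractable continuous operations.**

| Conditions on the inputs | Tractable operations |
|---|---|
| One PC, only smooth and decomposable | $a+bt$ |
| One structured-decomposable PC | polynomials |
| One deterministic PC, structured or not | power-log sums |
| One structured group | polynomials in the unmarked arguments, whose coefficients are power-log sums in the deterministic ones |
| Several groups | sums of one permitted function per group |

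**Theorem 3.1.** *Fix a profile and a continuous function $F:(0,\infty)^m\to\mathbb R$.*

1. *If $F$ has the form given in Tab. 1, it is tractable. The output can be built with polynomially many operations on weights and input functions.*
2. *Otherwise $F$ is not tractable.*
3. *In case 2, $F$ is not tractable even over Boolean variables, provided that $F$ is $C^\infty$ on some nonempty open set or no argument is deterministic.*

In particular, the following have no polynomial-size output, and hence no polynomial-time algorithm:

- products without compatibility;
- squares without structure or determinism;
- quotients, logarithms and non-natural powers without determinism;
- exponentials, $|p-q|$, $\max(p,q)$ and $\log(p+q)$, under every profile.

We outline the arguments here and give full proofs in the Appendix.

### 3.1 Incompatible Circuits

We use a system of constraints on a grid. Its row constraints $A$ have a small deterministic circuit in one variable order, and its column constraints $B$ have one in another. Their product $AB$ has no small decomposable circuit. If $F$ couples two groups in any way, then applying it to two-valued functions of $A$ and $B$ produces a nonzero multiple of $AB$ plus easy terms. So $F$ must be additive across groups.

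### 3.2 Functions of a Non-Deterministic Circuit

The number $\nu$ of satisfied constraints is a small mixture of fully factorized functions. Unless $f$ is a polynomial of low degree, a few functions $f(t+h\nu)$ span the indicator that all constraints hold.

This also shows that the exponent of $t\mapsto t^\kappa$ on structured-decomposable inputs is $\Omega(\kappa^{1/4})$. Vergari et al. excluded a running time polynomial in $|p|$ and $\kappa$ under the assumption P ≠ NP.

### 3.3 Functions of a Deterministic Circuit

Interpolation fails here, because $\nu$ has no small deterministic circuit. Instead we put $G(u)=F(e^u)$ and use fully factorized inputs, which give the functions $G(u_1+\dots+u_n)$. We must show that $G$ is an exponential polynomial.

Over real variables this follows from a classical functional equation. Over Boolean variables a circuit sees only finitely many values of $G$, and different gates may use different decompositions. We identify two obstructions.

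- $G(x+y)$ may have a pole or branch point that moves with $y$, as for $F(t)=1/(1+t)$. A limit then isolates the solutions of a subset-sum equation.
- $G(x+y)$ may be transcendental over the functions of $x$ alone and of $y$ alone, as for $F(t)=e^{(\log t)^2}$. A derivation then imposes any constraint on two indices, at the cost of doubling the size.

We prove that every power series other than an exponential polynomial either leads to the first obstruction or allows the second to be repeated indefinitely.

### 3.4 Logarithms, Exponentials and Irrational Powers

Every function of $n$ Boolean variables has a decomposable circuit of size $O(2^n)$. Three of the original operations require this size on very simple inputs.

**Theorem 3.2.** *Let $n\ge2$. If $f=\log$, or $f(t)=t^\alpha$ with $\alpha$ real and irrational, there is a positive sum $p$ of two fully factorized functions on $\{0,1\}^n$ such that every circuit for $f(p)$ has size at least $2^n/3$. For $f=\exp$, one fully factorized function suffices.*

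## 4 …to Information-Theoretic Queries

A size lower bound for an integrand does not by itself make the integral hard. However, counting constraints as in Sec. 3.2 also gives reductions for the integrals. Here PCs are normalized and have rational parameters. Computing a query means approximating it within $2^{-b}$, with $b$ given in unary.

**Table 2: Hardness of queries.**

| Query | Vergari et al. (2021) | This paper |
|---|---|---|
| Shannon entropy | coNP-hard for decomposable PCs | #P-hard for mixtures of product distributions |
| Mutual information | coNP-hard for deterministic PCs | #P-hard for deterministic, structured-decomposable PCs |
| Rényi entropy of non-natural order | #P-hard, by a reduction at order $-1$ | #P-hard at every positive non-integer rational order, for mixtures of product distributions |

**Theorem 4.1.** *The results in the last column of Tab. 2 hold under polynomial-time Turing reductions.*

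## 5 Discussion and conclusions

Under compatibility and determinism, the original vocabulary of operations is nearly complete. One only has to add complex exponents and products of powers with logarithms.

The closest work is that of Vergari et al. (2021) and its extension to semirings by Wang et al. (2024). Both give sufficient conditions, together with conditional hardness for particular problems. Zhang et al. (2025) multiply circuits on certain pairs of different vtrees. Such finer promises, like omni-compatibility and support-compatibility, lie outside our profiles. Size lower bounds for PCs have mostly concerned monotone or structured circuits (Martens and Medabalimi, 2014; de Colnet and Mengel, 2021; Gonçalves and Zuidberg Dos Martires, 2026).

The preprint of Zhu and Ren builds on the tensor-geometric method of OpenAI (2026). For the product and the square, an unconditional bound would also follow by standard reductions from the announced separation of VP from VNP (Anthropic, 2026). We claim no novelty for those two cases. Thm. 3.1(1), Thm. 3.2 and Thm. 4.1 use none of these preprints.

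Several other ideas have earlier sources. The use of two variable orders follows Khosravi et al. (2019), and interpolation follows Valiant (1979). The construction for power-log sums is a higher-order form of the expectation semirings of Li and Eisner (2009). The real-variable case of Sec. 3.3 is Levi-Civita's functional equation, extended by Shulman (2010) and Laczkovich (2019). Thm. B.2 can be read as a finite-alphabet counterpart in which the size may grow with the alphabet. Its use of derivations is in the tradition of Ax (1971). Thm. 3.2 applies the transcendence-degree method of Motzkin and Belaga (see Bürgisser et al., 1997).

Two questions remain. We have not proved Thm. 3.1(3) for nowhere smooth functions of deterministic arguments, where our hard instances use real variables. Also, outside Thm. 3.2 our Boolean bounds are only superpolynomial, and their true growth is open.

## A Useful Gadgets

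### A.1 A complexity measure for tables

A *table* is a map $T:\Sigma_1\times\dots\times\Sigma_n\to R$, where the alphabets $\Sigma_i$ are finite and $R$ is an integral domain containing $\mathbb Q$. Let $\Omega\supseteq R$ be an algebraically closed field.

Consider arithmetic circuits over $\Omega$ in variables $X_{i,a}$, $a\in\Sigma_i$, with binary gates $+,-,\times$ and affine forms as free inputs. Such a circuit yields the table of coefficients of the monomials $X_{1,a_1}\cdots X_{n,a_n}$ in its output. Let $L(T)$ be the least $s$ such that $T$ lies in the Zariski closure of the tables yielded with at most $s$ gates.

For given $s$ there are finitely many graphs, each parametrized by integer polynomials. So this closure is defined by equations over $\mathbb Q$ that do not depend on $\Omega$.

**Theorem A.1 (Zhu and Ren, 2026, Theorem 1.2).** *There is an absolute constant $\gamma>0$ with the following property. Let $d\ge4$ be even and $|\Sigma|=q$. Suppose the support of a table $T$ on $\Sigma^d$ projects bijectively onto $\Sigma^I$ for every set $I$ of $d/2$ coordinates. Then*
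$$(1+\log_qL(T))^2\ge\frac{\gamma d}{1+\eta\log_2(2+\eta)},\qquad \eta=\frac{dW_d}{\log_2q},$$
*where $W_d$ is $\sqrt{2\pi}$ times the expected maximum of $d$ independent standard Gaussians.*

Both the field and the nonzero entries are arbitrary. For fixed $d$ and large $q$, the theorem gives $L(T)\ge q^{\sqrt{\gamma d/2}-1}$.

We encode $a\in\Sigma^n$ by the bits $x_{i,\alpha}=[a_i=\alpha]$. The table of a function of these bits is its restriction to encodings.

**Lemma A.2.**

- (a) $L(\lambda T+\lambda'T')\le L(T)+L(T')+1$ for scalars $\lambda,\lambda'$.
- (b) Applying a linear map to one index does not increase $L$.
- (c) Deleting an index whose alphabet has one letter multiplies $L$ by at most 4.
- (d) Applying a homomorphism of $\mathbb Q$-algebras to all entries does not increase $L$.
- (e) $L(\partial T)\le2L(T)+1$ for every derivation $\partial$ of $R$.
- (f) The table of a smooth, decomposable circuit of size $s$ over the bits $x_{i,\alpha}$ has $L\le2s$.

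*Proof.* For (b), substitute linear forms for the variables of that index. This includes scaling, so one addition gives (a). For (c), compute modulo the square of the single variable, keeping two coefficients per gate, and output the linear coefficient. These three operations are linear on tables, so they pass to closures.

Part (d) holds because the equations are over $\mathbb Q$. For (e), $e^{\varepsilon\partial}$ is a homomorphism $R\to R[[\varepsilon]]$. Hence $(e^{\varepsilon\partial}T-T)/\varepsilon$ has $L\le2L(T)+1$, and we set $\varepsilon=0$.

For (f), replace each input unit $l(x_{i,\alpha})$ by $l(0)+l(1)X_{i,\alpha}$. By induction, a unit computing $\varphi$ becomes $\sum_x\varphi(x)X^x$, summed over assignments to its scope. Each edge costs at most two gates. ∎

### A.2 A hard system of constraints

Let $d\ge4$ be even and let $q\ge d$ be prime. Let $H$ be a $(d/2)\times d$ parity-check matrix of a Reed–Solomon code of length $d$ and dimension $d/2$ over $\mathbb F_q$.

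Take $n=d^2/2$ indices $(\rho,i)\in[d/2]\times[d]$. Each carries a letter $(\tau_{\rho,i},\sigma_{\rho,i})\in\Sigma=\mathbb F_q^2$. Impose the row and column constraints
$$\sigma_{\rho,i+1}=\sigma_{\rho,i}+H_{\rho,i}\tau_{\rho,i}\quad(i\bmod d),\qquad \tau_{\rho+1,i}=\tau_{\rho,i}\quad(\rho<d/2).$$
There are $k=d^2-d$ constraints, each on two distinct indices. Let $S\subseteq\Sigma^n$ be the solution set.

**Lemma A.3.** *For every $c\ge1$ there is $d=O(c^2)$ such that, for all large primes $q$, every table with support exactly $S$ has $L\ge q^c$.*

*Proof.* In a solution, all rows carry the same codeword $\tau$. Each codeword has exactly one solution with $\sigma_{\rho,1}=0$ for all $\rho$. Keep only the entries with these values, and sum over all $\sigma$'s and all letters outside the first row. These are linear maps on single indices. Then delete the indices outside the first row.

The result has support exactly the code, to which Thm. A.1 applies. Thus $4^nL\ge q^{\sqrt{\gamma d/2}-1}$ for large $q$. Choose $d$ with $\sqrt{\gamma d/2}\ge c+2$. ∎

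We use three descriptions of $S$.

**Two orders.** An ordered decision diagram that reads the bits row by row can check the row constraints while storing four field elements and a flag. It has size $O_d(q^6)$. Call its Boolean function $A$. Reading by columns gives $B$ for the column constraints. On encodings, $AB$ is the indicator of $S$. With any two positive terminal values, each diagram is a deterministic, structured-decomposable PC.

**Counting.** Let $\nu$ be the sum of $x_{i,\alpha}x_{j,\beta}$ over all constraints and all pairs $(\alpha,\beta)$ that satisfy them. After padding with constant inputs, this is a sum of fully factorized terms of size $O_d(q^6)$, on any vtree. On encodings $\nu\in\{0,\dots,k\}$, and $\nu=k$ exactly on $S$.

**One equation.** Each constraint equates an $\mathbb F_q$-valued function of one letter with such a function of another. Represent both sides in $\{0,\dots,q-1\}$, and let $\delta_e$ be their difference for constraint $e$. Put $\ell=\sum_{e=0}^{k-1}q^e\delta_e$ and $M=q^k$. Then $\ell(a)=\sum_i\ell_i(a_i)$ for integer functions $\ell_i$, we have $|\ell|\le M$, and $\ell=0$ exactly on $S$.

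## B Circuit Operations

Constants have linear-size deterministic PCs on any vtree. So fixing some arguments of a tractable operation gives a tractable operation.

### B.1 Hardness without compatibility or determinism

**Proposition B.1.** *Let $F$ be continuous and tractable over Boolean variables with exponent $c\ge1$. Fix $t^*\in(0,\infty)^m$. For a group $\Gamma$, let $F_\Gamma$ be $F$ with the other arguments fixed at $t^*$. Then:*

- *(a) $F(t)=F(t^*)+\sum_\Gamma\big(F_\Gamma(t_\Gamma)-F(t^*)\big)$.*
- *(b) If $\Gamma$ is free and unmarked, $F_\Gamma$ is affine.*
- *(c) If $\Gamma$ is structured, $F_\Gamma$ is a polynomial of degree $O(c^4)$ in each unmarked argument.*

*Proof.* Apply Lemma A.3 with exponent $6c+1$. All instances below have size $O_d(q^6)$, so their outputs have tables with $L=O_d(q^{6c})$. For large $q$, therefore, no linear combination of $1,A,B$ and $O_d(1)$ outputs has a table with support $S$.

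(a) Take $t,t'\in(0,\infty)^m$. Let the arguments in $\Gamma$ equal $t_\Gamma$ or $t'_\Gamma$ according to $A$, and let the other arguments switch according to $B$. This is an instance of the profile. The output is a combination of $1,A,B,AB$, in which $AB$ has coefficient
$$F(t')-F(t'_\Gamma,t_{\Gamma^c})-F(t_\Gamma,t'_{\Gamma^c})+F(t).$$
This must vanish. Changing one group at a time gives (a).

(b) Put $f=F_\Gamma$ and use the input $t+h(A+B)$ with $t,h>0$. The coefficient of $AB$ is $f(t+2h)-2f(t+h)+f(t)$. It vanishes, so the continuous function $f$ is affine.

(c) Fix all other arguments at any values, and call the resulting function $f$. If the vectors $(f(t+jh))_{j=0}^k$, for $t,h>0$, spanned $\mathbb R^{k+1}$, then $[\nu=k]$ would be a combination of $k+1$ outputs $f(t+h\nu)$ on encodings. Hence some $\lambda\ne0$ satisfies
$$\sum_{j=0}^k\lambda_jf(t+jh)=0\qquad(t,h>0).$$
The same identity holds for a mollification $f_\varepsilon$, obtained by averaging translates $f(\cdot+s)$ over $0\le s\le\varepsilon$. By Vandermonde, $\sum_j\lambda_jj^r\neq0$ for some $r\le k$. Differentiating $r$ times in $h$ and letting $h\downarrow0$ gives $f_\varepsilon^{(r)}=0$. So $f_\varepsilon$, and hence its limit $f$, is a polynomial of degree less than $k=O(c^4)$. ∎

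### B.2 Power series with small tables

Let $K$ be an algebraically closed field of characteristic zero. In this subsection $t,x,y,b,h$ and $w_{i,\alpha}$ are $m$-tuples of indeterminates. Write $D_l=\partial/\partial t_l$, and let $K((x))$ be the fraction field of $K[[x]]$.

Power series rings in disjoint sets of variables are linearly disjoint over $K$, by comparison of coefficients. Since $K$ is algebraically closed, so are the algebraic closures of their fraction fields. We also use this after invertible linear changes of variables.

For $g\in K[[t]]$, define the table
$$T_g(a)=g(w_{1,a_1}+\dots+w_{n,a_n}),\qquad a\in\Sigma^n.$$
Call $g$ *easy* if there is $c$ such that $L(T_g)=O_n(|\Sigma|^c)$ for every $n$. By Lemma A.2(a,e), linear combinations and partial derivatives of easy series are easy.

Call $g$ of *finite type* if its partial derivatives of all orders span a finite-dimensional space. Equivalently, for each $l$ some nonzero polynomial in $D_l$ annihilates $g$.

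**Theorem B.2 (Rigidity).** *Every easy series is of finite type.*

For an easy $g$, Lemma A.3 lets us fix $d$ and then $q$ so that
$$\text{every table with support }S\text{ has }L>2^k(L(T_g)+1).\tag{1}$$

**Lemma B.3 (No isolated value).** *Let $g$ be easy, take $M$ from the system in (1), and put $z_j=g(b+jh)$ for $|j|\le M$.*

- *(a) $z_0\in\mathbb Q(z_j:j\ne0)$.*
- *(b) If a valuation $v$, trivial on $\mathbb Q$, has $v(z_j)\ge0$ for all $j\ne0$, then $v(z_0)\ge0$.*
- *(c) All partial derivatives of $g$ lie in a field generated over $\mathbb Q$ by finitely many of them.*

*Proof.* Substituting $w_{i,\alpha}=b/n+\ell_i(\alpha)h$ shows that the table $T(a)=z_{\ell(a)}$ has $L(T)\le L(T_g)$.

If (a) fails, an automorphism $\psi$ of an algebraically closed overfield fixes every $z_j$ with $j\neq0$ and moves $z_0$. Then $\psi T-T$ has support $S$, contradicting (1). If (b) fails, reduce $T/z_0$ modulo the maximal ideal of $v$. The result again has support $S$.

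For (c), part (a) gives a nonzero rational polynomial $Q$ with $Q(z_{-M},\dots,z_M)=0$. Put $h=(\varepsilon,0,\dots,0)$ and expand in $\varepsilon$. Suppose $g,D_1g,D_1^2g,\dots$ were algebraically independent over $\mathbb Q$. We could then replace them by the derivatives at 0 of any rational polynomial $u$, obtaining $Q((u(j\varepsilon))_j)=0$. Taking $\varepsilon=1$ and interpolating would give $Q=0$.

So some $D_1^rg$ is algebraic over its predecessors. Differentiating its minimal polynomial shows that $\mathbb Q(g,\dots,D_1^rg)$ is closed under $D_1$. Each generator is easy, so we can repeat the argument for these generators with $D_2$, and continue up to $D_m$. ∎

Put $K'=K((x,y))$, and let $E\subseteq K'$ be the subfield generated by $K[[x]]$ and $K[[y]]$.

**Lemma B.4 (The algebraic case).** *If $g$ is easy and $g(x+y)$ is algebraic over $E$, then $g$ is of finite type.*

*Proof.* Work in an algebraic closure of $K((x,y,h))$. Let $\Lambda$ be the algebraic closure of $K((y,h))$, and $\Lambda_j\subseteq\Lambda$ that of $K((y+jh))$. For $j\ne0$, the tuples $y$ and $y+jh$ are independent variables, so $\Lambda_0\cap\Lambda_j=K$.

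Choose a finite tuple $\xi$ in $K((x))$, algebraically independent over $K$, such that $g(x+y)$ is algebraic over $K((y))(\xi)$. The tuple remains independent over $\Lambda$. By substitution, $z_j=g(x+y+jh)$ is algebraic over $\Lambda_j(\xi)$.

Normalize irreducible polynomials $\pi\in\Lambda[\xi]$ to have leading coefficient 1 in a fixed monomial order. Call $\pi$ *bad for $z_j$* if some extension of the $\pi$-adic valuation to $\Lambda(\xi,z_j)$ is ramified or is negative on $z_j$.

Consider the monic minimal polynomial of $z_j$ over $\Lambda_j(\xi)$. A bad $\pi$ divides a denominator of one of its coefficients or the numerator of its discriminant. So there are finitely many bad $\pi$. They lie in $\Lambda_j[\xi]$, because $\Lambda_j$ is algebraically closed.

A compositum of unramified extensions is unramified. Lemma B.3(a,b), with $b=x+y$, therefore shows that a polynomial bad for $z_0$ is also bad for some $z_j$ with $j\ne0$. Its coefficients then lie in $\Lambda_0\cap\Lambda_j=K$. Let $f\in K[\xi]$ be the product of the polynomials bad for $z_0$.

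The integral closure of $\Lambda[\xi,1/f]$ in $\Lambda(\xi,z_0)$ contains $z_0$ and is unramified in codimension one. By purity of the branch locus it is finite étale (SGA 1, X.3.1). In characteristic zero, extending an algebraically closed ground field creates no new finite étale covers of a smooth variety (SGA 1, XIII.4.6). Hence this ring is $R\otimes_K\Lambda$ for a finite $K[\xi,1/f]$-algebra $R$. In particular,
$$g(x+y)=\sum_{i=1}^r\alpha_i\beta_i,$$
with $\alpha_i$ algebraic over $K((x))$ and $\beta_i\in\Lambda$.

Differentiation in $y$ kills each $\alpha_i$ and preserves $\Lambda$. So all the series $(D^\mu g)(x+y)$ lie in the $\Lambda$-span of $\alpha_1,\dots,\alpha_r$. Since $K[[x+y]]$ and $\Lambda$ are linearly disjoint over $K$, their $K$-span has dimension at most $r$. ∎

For a derivation $\partial:K'\to K'$ that vanishes on $E$, define the *derived series*
$$g^\partial(t)=\partial\, g(t+x+y)\in K'[[t]],$$
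where $\partial$ acts on the coefficients of the expansion in $t$. We regard it as a series over the algebraic closure of $K'$.

**Lemma B.5 (Lifting).** *If $g$ is easy and all its derived series are of finite type, then $g$ is of finite type.*

*Proof.* The derived series form a $K'$-vector space $V$. By Lemma B.3(c), $g^\partial$ is determined linearly by the values of $\partial$ on finitely many elements. So $V$ is finite-dimensional.

Fix $l$. Each member of $V$ is annihilated by a nonzero polynomial in $D_l$. Its coefficients can be taken in $K'$, since linear dependence descends from field extensions. Let $P$ be the monic polynomial over $K'$ of least degree with $P(D_l)V=0$.

We claim that $P$ has coefficients in $K$. Let $\delta$ be $\partial/\partial x_i$ or $\partial/\partial y_i$. It preserves $E$, so the commutator $[\delta,\partial]$ is a derivation vanishing on $E$, and
$$\delta(g^\partial)=D_ig^\partial+g^{[\delta,\partial]}.$$
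The operator $P(D_l)$ annihilates both terms on the right. Applying $\delta$ to $P(D_l)g^\partial=0$ therefore gives $(\delta P)(D_l)g^\partial=0$ for every $\partial$. Since $P$ is monic of least degree, $\delta P=0$. The only elements of $K'$ killed by all these $\delta$ are those of $K$, which proves the claim.

Now $\tilde g=P(D_l)g$ lies in $K[[t]]$ and is easy. Every derivation vanishing on $E$ kills $\tilde g(x+y)$. In characteristic zero, this means that $\tilde g(x+y)$ is algebraic over $E$. By Lemma B.4, a nonzero polynomial in $D_l$ annihilates $\tilde g$. Its product with $P$ annihilates $g$. This holds for every $l$. ∎

**Lemma B.6 (Imposing a constraint).** *Let $\chi:\Sigma^n\to\{0,1\}$, let $i\ne j$, and let $C\subseteq\Sigma^2$. Put $\chi'(a)=\chi(a)\,[(a_i,a_j)\in C]$. For every series $g$ and every derived series $g^\partial$,*
$$L(\chi'\,T_{g^\partial})\le2L(\chi\,T_g)+1,$$
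*where the products are entrywise.*

*Proof.* Introduce new tuples $x_\alpha,y_\beta$ for $\alpha,\beta\in\Sigma$. Let $\tilde K$ be the fraction field of the power series ring in all of them. Put $K_{\alpha\beta}=K((x_\alpha,y_\beta))$, a copy of $K'$, and let $E_{\alpha\beta}$ be its copy of $E$.

Fix $(\alpha,\beta)$. Let $N$ be the field generated by $E_{\alpha\beta}$ and all $K_{\alpha'\beta'}$ with $(\alpha',\beta')\ne(\alpha,\beta)$. We claim that $K_{\alpha\beta}$ and $N$ are linearly disjoint over $E_{\alpha\beta}$.

Suppose $\sum_rf_ru_r=0$, where the $f_r\in K_{\alpha\beta}$ are independent over $E_{\alpha\beta}$ and $u_r\in N$. Clear denominators. Then the $f_r$ are power series, and each $u_r$ is a polynomial in series that involve at most one of $x_\alpha,y_\beta$. Expand $u_r$ in the remaining variables. Each coefficient is a finite sum of products of a series in $x_\alpha$ and a series in $y_\beta$, so it lies in $E_{\alpha\beta}$. Independence forces all these coefficients to vanish, which proves the claim.

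Consequently, the copy of $\partial$ on $K_{\alpha\beta}$ extends to a derivation of the compositum that vanishes on $N$. In characteristic zero it extends further to a derivation $\partial_{\alpha\beta}$ of $\tilde K$.

In $\chi T_g$, substitute $w_{i,\alpha}+x_\alpha$ for $w_{i,\alpha}$ and $w_{j,\beta}+y_\beta$ for $w_{j,\beta}$. Apply $\sum_{(\alpha,\beta)\in C}\partial_{\alpha\beta}$ to the coefficients in $\tilde K[[w]]$. The entry at $a$ becomes $\chi'(a)T_{g^\partial}(a)$, written with $(x_{a_i},y_{a_j})$ in place of $(x,y)$.

Finally substitute $x_\alpha\mapsto x$ and $y_\beta\mapsto y$ for all $\alpha,\beta$. This map is injective on each $K[[x_\alpha,y_\beta]]$, so it extends to the ring generated by the fields $K_{\alpha\beta}$. Lemma A.2(d,e) gives the bound. ∎

*Proof of Thm. B.2.* Lemma B.6 with $\chi=1$ and $C=\Sigma^2$ shows that derived series of easy series are easy.

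Suppose $g_0=g$ is easy but not of finite type, and choose $d,q$ as in (1). By Lemma B.5 there are $g_1,\dots,g_k$ over successively larger fields, each derived from its predecessor and none of finite type. In particular $g_k\ne0$, so $T_{g_k}$ has no zero entry.

Apply Lemma B.6 once for each of the $k$ constraints. The table $\mathbf 1_S\,T_{g_k}$ has support $S$ and satisfies $L+1\le2^k(L(T_g)+1)$. This contradicts (1). ∎

### B.3 Hardness with determinism

**Theorem B.7.** *Let $F$ be continuous, with all arguments deterministic and in one group. Suppose either that $F$ is tractable, or that $F$ is tractable over Boolean variables and $C^\infty$ on an open box. Then $F$ is a power-log sum.*

*Proof.* Put $G(u)=F(e^{u_1},\dots,e^{u_m})$. We must show that $G$ is an exponential polynomial. We use only fully factorized inputs, which are deterministic and can be arranged on any vtree.

*Real variables.* The density $\varphi(x)=x^{-1/2}-1$ maps $(0,1)$ bijectively onto $(0,\infty)$. Take $p_l=\varphi(X_l)\varphi(Y_l)$, constant in the other variables. Expanding the output circuit writes $G(u+v)$ as a finite sum of products of a function of $u$ and a function of $v$.

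So the translates of $G$ span a finite-dimensional space. Translation acts continuously on it, hence by matrices $\exp(\sum_lu_lM_l)$ with commuting $M_l$. Thus $G$ is an exponential polynomial.

*Boolean variables.* For real vectors $b$ and $w_{i,\alpha}$, take as inputs the coordinates of $\exp(b+\sum_{i,\alpha}w_{i,\alpha}x_{i,\alpha})$. By Lemma A.2(f),
$$L\Big(a\mapsto G\big(b+\textstyle\sum_iw_{i,a_i}\big)\Big)=O_n(|\Sigma|^c),\tag{2}$$
uniformly in $b$ and $w$. The polynomial equations that express (2) hold identically in $w$, so they also hold for Taylor series. Hence the Taylor series of $G$ at each point of the box is easy. By Thm. B.2, the infinite matrix $(D^{\mu+\mu'}G(b))_{\mu,\mu'}$ has finite rank at each such point.

By Baire's theorem, the rank is bounded on some open subset. Near a point where it is largest, it is constant and a fixed maximal minor is nonzero. Let $\mu_1,\dots,\mu_r$ index the rows of that minor. For every $\mu$ there are smooth functions $\lambda_i$ with
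$$D^{\mu+\mu'}G=\sum_i\lambda_i\,D^{\mu_i+\mu'}G\qquad\text{for all }\mu'.$$
Differentiate in coordinate $l$, and subtract the identity with $\mu'$ increased in that coordinate. Independence of the rows gives $D_l\lambda_i=0$. So on a smaller box $U$, the derivatives of $G$ span a finite-dimensional space. There $G$ satisfies a constant-coefficient linear differential equation in each variable, and therefore equals a real exponential polynomial $G_0$.

It remains to show that $G_1=G-G_0$ vanishes everywhere. The tables of $G_0$ are sums of $O_n(1)$ product tables, so $G_1$ also satisfies (2). Choose $d,q$ so that tables with support $S$ exceed this bound.

Suppose $G_1\neq0$. Walk from the centre of $U$ to a point where $G_1\ne0$, in equal steps $h$ so small that the first $M+1$ points lie in $U$. Let $b$ be the first point of the walk with $G_1(b)\ne0$. The table
$$a\mapsto\varepsilon^{\ell(a)}\,G_1(b+\ell(a)h)$$
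arises from a table in (2) by rescaling single indices. Its entries with $\ell(a)<0$ vanish, so all its entries are polynomials in $\varepsilon$. At $\varepsilon=0$ its support is $S$, a contradiction. ∎

*Proof of Thm. 3.1(2,3).* Suppose $F$ is tractable in the relevant sense. If $F$ is smooth on an open box, choose $t^*$ and the interpolation nodes below inside that box.

By Prop. B.1(a) it suffices to treat each $F_\Gamma$. Free unmarked groups are settled by Prop. B.1(b). For any other group, write $t_\Gamma=(t',t'')$, where $t''$ lists the deterministic arguments. Prop. B.1(c) and Lagrange interpolation on a finite grid give
$$F_\Gamma(t',t'')=\sum_{\zeta}P_\zeta(t')\,F_\Gamma(\zeta,t''),$$
with polynomials $P_\zeta$. If $t''$ is empty, we are done. Otherwise Thm. B.7 shows that each $F_\Gamma(\zeta,\cdot)$ is a power-log sum. So $F$ has the form in Tab. 1. ∎

### B.4 Tractable operations

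*Proof of Thm. 3.1(1).* Let $p$ be a smooth, decomposable, deterministic PC, and fix $\alpha\in\mathbb C$ and $r\ge0$. For each unit $u$, computing $p_u$, and each $j\le r$, we build a unit $u^{(j)}$. It computes $p_u^\alpha(\log p_u)^j/j!$ on the support of $u$, and 0 elsewhere.

For an input unit, this is a new input function. For a product of $u_1$ and $u_2$, the binomial theorem gives
$$u^{(j)}=\sum_{l\le j}u_1^{(l)}u_2^{(j-l)}.$$
For a sum with inputs $u_i$ and weights $\theta_i$, at most one input is nonzero at any point, so
$$u^{(j)}=\sum_i\sum_{l\le j}\frac{\theta_i^\alpha(\log\theta_i)^{j-l}}{(j-l)!}\,u_i^{(l)}.$$
This gives a circuit of size $O((r+1)^2|p|)$ for $p^\alpha(\log p)^r$. It is smooth and decomposable, and respects any vtree that $p$ respects.

Each nonconstant term of $F$ is now either a single circuit or a product of a fixed number of circuits on one vtree. Two circuits on one vtree can be multiplied in size proportional to the product of their sizes, preserving the vtree (Vergari et al., 2021). Add the terms, including a constant circuit if needed. Finally split each unit into its real and imaginary parts, which costs a constant factor and preserves scopes. ∎

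### B.5 Maximal lower bounds

*Proof of Thm. 3.2.* A circuit with $s$ edges on $n\ge2$ bits has at most $s$ weights and at most $s$ input units, each with two values. So its outputs lie in a field of transcendence degree at most $3s$ over $\mathbb Q$. It suffices to make the $2^n$ values of $f(p)$ algebraically independent.

Let $\rho_i$ be the $i$th prime and put $N_x=\prod_i\rho_i^{x_i}$. These are distinct squarefree integers.

For $f=\exp$, take $p(x)=\sqrt{N_x}$. These algebraic numbers are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, their exponentials are algebraically independent.

Otherwise take $p_\theta(x)=1+\theta N_x$ with $\theta>0$. Suppose a polynomial $Q$ vanishes at $(f(p_\theta(x)))_x$ for uncountably many $\theta$. By analyticity it vanishes for all $\theta>0$.

Continue this identity along a loop based at $\theta=1$ that winds $j_x$ times around each point $-1/N_x$. The integers $j_x$ can be chosen independently. Coordinate $x$ gains $2\pi\mathrm ij_x$ for the logarithm, and is multiplied by $e^{2\pi\mathrm i\alpha j_x}$ for the power. In both cases $Q$ vanishes on a product of infinite sets, so $Q=0$.

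There are countably many rational polynomials. Hence all but countably many $\theta$ give algebraically independent values. ∎

## C Information-Theoretic Queries

*Proof of Thm. 4.1.* Take a nonempty 3-CNF on $n$ variables, with three distinct variables per clause, and let $N$ be its number of models. Let $V(x)$ count the violated clauses. For rational $\varepsilon\ge0$, the function $V+\varepsilon$ is a sum of fully factorized terms, and its total mass $Z$ is easy to compute. So $(V+\varepsilon)/Z$ is a mixture of product distributions.

For Shannon entropy, put $f(t)=t\ln t$, $\alpha=1$ and $\kappa=2$. For Rényi entropy of order $\alpha$, put $f(t)=t^\alpha$ and $\kappa=\lceil\alpha\rceil$. In both cases $f(0)=0$.

Define $\Phi(\varepsilon)=\sum_xf(V(x)+\varepsilon)$. If $\mathcal H$ is the entropy of the mixture, then $\Phi=Z(\ln Z-\mathcal H)$ in the first case and $\Phi=Z^\alpha e^{(1-\alpha)\mathcal H}$ in the second. So an entropy oracle gives $\Phi$ to polynomially many bits.

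Take the $\kappa$th forward difference of $\Phi$ at 0 with step $\varepsilon$. A model contributes $C\varepsilon^\alpha$, where $C$ is the $\kappa$th difference of $f$ at 0 with step 1. For Shannon entropy $C=2\ln2$. For Rényi entropy $C\ne0$ by the mean value theorem, since $f^{(\kappa)}$ has no positive zero. Every other assignment contributes $O(\varepsilon^\kappa)$, because $f^{(\kappa)}$ is bounded on $[1,\infty)$. Hence
$$\frac1{C\varepsilon^\alpha}\sum_{j=0}^\kappa(-1)^{\kappa-j}\binom\kappa j\Phi(j\varepsilon)=N+O(2^n\varepsilon^{\kappa-\alpha}).$$
A choice $\varepsilon=2^{-\Theta(n)}$ makes the error less than $1/4$, and rounding recovers $N$.

For mutual information, write the mixture as $\sum_j\theta_jp_j(\mathbf X)$ and add bits $\mathbf Y$ that name the component. The joint PC is deterministic and respects any vtree. Moreover,
$$I(\mathbf X;\mathbf Y)=\mathcal H(\mathbf X)-\sum_j\theta_j\mathcal H(p_j),$$
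where $\mathcal H$ is now Shannon entropy. The entropies of the product distributions $p_j$ are easy to compute, so mutual information is #P-hard as well. ∎
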